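# CONVERGENCE OF BROWNIAN BRIDGE DATA AUGMENTATION FOR DIFFUSIONS WITH GAUSSIAN DRIFT PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous-time Roberts–Stramer sampler for a discretely observed diffusion on $\mathbb R^d$ with constant scalar diffusion coefficient $\sigma$ and a centred Gaussian prior, parametric or nonparametric, on a $C^1$ drift. For known $\sigma$, geometric and uniform ergodicity are equivalent, and they hold if and only if the drifts are gradients whose divergence obeys an explicit pointwise bound. For known $\sigma$ we also find the convergence rate of every scalar polynomial model, up to constants in the exponent. The double-well model is uniformly ergodic, while the general cubic converges at rate $\exp\{-c(\log n)^3\}$. For an Ornstein–Uhlenbeck process with known $\sigma$, $d\ge2$ and unrestricted drift matrix, the total variation distance and the Monte Carlo variance for an off-diagonal entry decay more slowly than every power of $n$. When $\sigma^2$ has an inverse gamma prior, the double-well model converges at best logarithmically.

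*Keywords:* Conditional independence sampler; data augmentation; diffusion bridge; geometric ergodicity; subgeometric convergence

2020 Mathematics Subject Classification: Primary 60J22; 65C40; 62M05; 62F15

## 1. Introduction

The likelihood of a discretely observed diffusion is rarely available in closed form. A standard Bayesian remedy, due to Roberts and Stramer [16], treats the paths between observations as missing data and updates them with Brownian bridge proposals. The method is used for both parametric and nonparametric models (see, e.g. [12] and [18]). The usual justification of its Monte Carlo standard errors requires geometric ergodicity [7], so it is important to know which models have this property.

Jones, Roberts and Rosenthal [8] viewed the method as a *conditional independence sampler*. They proved uniform ergodicity for scalar diffusions with known diffusion coefficient, when the drift is a Gaussian combination of finitely many bounded functions with bounded derivatives. Comparisons with the Gibbs sampler have since been developed much further (see, e.g. [13]). For diffusions they have given conductance bounds [1] and subgeometric upper bounds [6]. All of these are sufficient conditions for good behaviour, and we know of no earlier necessary condition for the diffusion sampler. Here we give a condition which is necessary and sufficient when the diffusion coefficient is known. We also show that several of the most familiar models converge very slowly.

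Consider the diffusion on $\mathbb R^d$ given by

$$dX_t=\alpha_\theta(X_t)\,dt+\sigma\,dB_t,\qquad \alpha_\theta=\sum_{l=1}^m\theta_lp_l,$$

where $1\le m\le\infty$ and the $p_l$ are known $C^1$ vector fields. Under the prior $\gamma$ the $\theta_l$ are independent standard normal variables. This covers every centred Gaussian prior after a change of basis. Independently, $\sigma$ has prior $\rho$ on $(0,\infty)$. When $\sigma$ is known we rescale so that $\sigma=1$.

We observe $X_{t_i}=x_i$ at times $0=t_0<\dots<t_N=T$, where $N\ge1$. Let $\bar x$ be the linear interpolation of the data, and write $X=\bar x+\sigma z$. Let $z_i$ be the restriction of $z$ to $[t_{i-1},t_i]$, and let $q_i$ be the law of the standard Brownian bridge from $0$ to $0$ on that interval. Set

$$G_i(\theta,\sigma,z_i)=\exp\bigg\{\frac1{\sigma^2}\int_{t_{i-1}}^{t_i}\alpha_\theta(X_t)\cdot dX_t-\frac1{2\sigma^2}\int_{t_{i-1}}^{t_i}|\alpha_\theta(X_t)|^2\,dt\bigg\}.$$

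**Algorithm 1.** (*One iteration of the sampler, from the state $(\theta,\sigma,z)$.*)

1. Redraw $\theta$ from its conditional distribution given $(\sigma,z)$.
2. Independently for each $i$, draw $z_i'\sim q_i$, and replace $z_i$ by $z_i'$ with probability $1\wedge G_i(\theta,\sigma,z_i')/G_i(\theta,\sigma,z_i)$.
3. If $\sigma$ is unknown, redraw it from its conditional distribution given $(\theta,z)$.

Let $\mathcal H=\mathbb R^m$, or $\mathcal H=\ell^2$ if $m=\infty$. Our main result (Theorem 1) concerns known $\sigma$. It states that geometric ergodicity, uniform ergodicity, and the following pair of conditions are all equivalent.

**(C1)** Every $p_l$ is a gradient.

**(C2)** There exists $C<\infty$ such that $|\operatorname{div}\alpha_h(u)|\le C(|h|+|\alpha_h(u)|)$ for all $h\in\mathcal H$ and $u\in\mathbb R^d$.

The answer therefore does not depend on the data or on their spacing. It is an analogue, for this conditional sampler, of the Mengersen–Tweedie theorem on independence samplers [11]. It does not follow by applying that theorem for each $\theta$: for cubic drifts the weights are bounded for every $\theta$ and the Gibbs sampler is geometrically ergodic, yet Algorithm 1 is not (Proposition 4). Gradient drifts, with a lower bound on $|\alpha_\theta|^2+\operatorname{div}\alpha_\theta$ for each $\theta$, are familiar assumptions in exact simulation [2], [18]. Condition (C2) identifies the uniformity in $\theta$ that the Markov chain needs.

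Section 2 collects the tools, including a general lower bound on total variation distance. Section 3 proves the criterion. Section 4 treats unknown $\sigma$, the case for which the parametrisation of [16] was designed. Conditions (C1) and (C2) remain sufficient if $\sigma$ is confined to a compact subset of $(0,\infty)$. With an inverse gamma prior, convergence is at best polynomial whenever some gradient drift in the model has a zero and has different potentials at $x_0$ and $x_N$ (Theorem 2). It is at best logarithmic for scalar polynomial models of odd degree at least three (Theorem 3). Section 5 returns to known $\sigma$, and treats scalar polynomial models (Theorem 4) and the multivariate Ornstein–Uhlenbeck process (Theorem 5).

**Remark 1.** As in [8], the data are fixed and the algorithm runs in continuous time. Our constants may depend on the model and the data. For unknown $\sigma$ we do not obtain a complete criterion, and among the subgeometric lower bounds only that of Theorem 4 is shown to be sharp.

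## 2. Preliminaries

Throughout, $c$ and $C$ are positive finite constants which may change from line to line. We write $\Delta_i=t_i-t_{i-1}$ and $q=q_1\times\dots\times q_N$. The symbol $\|\cdot\|$ denotes the supremum norm of a path or the norm of an operator.

### 2.1. The posterior distribution

Let $\|\alpha\|_R=\sup_{|u|\le R}(|\alpha(u)|+\|\nabla\alpha(u)\|)$. If $m=\infty$, we assume that the series for $\alpha_\theta$ converges almost surely in every $\|\cdot\|_R$, and we restrict $\theta$ to the set where it does. We use the following standard facts about Gaussian measures [3, Chapters 2 and 3], which are elementary if $m<\infty$. The variable $\|\alpha_\theta\|_R$ has all prior moments. For $h\in\mathcal H$ we have $\|\alpha_h\|_R\le C_R|h|$, and every $\|\cdot\|_R$-ball about $\alpha_h$ has positive prior probability. By dominated convergence,

$$v(u)=(\operatorname{div}p_l(u))_l\quad\text{and}\quad M(u)=(p_l(u)\cdot p_{l'}(u))_{l,l'}$$

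are continuous in $u$, in the norm of $\mathcal H$ and in the trace norm $\|\cdot\|_{\rm tr}$ respectively. The operator $M(u)$ has rank at most $d$.

Put $S=\sum_i|x_i-x_{i-1}|^2/(2\Delta_i)$. Girsanov's theorem gives the posterior [16]

$$\pi(d\theta,d\sigma,dz)\propto\sigma^{-Nd}e^{-S/\sigma^2}\prod_{i=1}^NG_i(\theta,\sigma,z_i)\,\gamma(d\theta)\rho(d\sigma)q(dz).\tag{1}$$

For explosive drifts this uses the likelihood of the process killed at explosion. We assume that the posterior is proper, which by Fubini's theorem holds for almost all data.

Define a vector and a positive trace-class operator by

$$b_i=\frac1{\sigma^2}\bigg(\int_{t_{i-1}}^{t_i}p_l(X_t)\cdot dX_t\bigg)_l,\qquad H_i=\frac1{\sigma^2}\int_{t_{i-1}}^{t_i}M(X_t)\,dt.$$

Then $h\cdot H_ih=\sigma^{-2}\int_{t_{i-1}}^{t_i}|\alpha_h(X_t)|^2dt$ and $\log G_i\le\theta\cdot b_i$. We fix jointly measurable versions of the stochastic integrals. Under (C1), write $\alpha_h=\nabla A_h$ and define $a_i\in\mathcal H$ by $h\cdot a_i=A_h(x_i)-A_h(x_{i-1})$. Itô's formula then supplies a version defined for every path, which we always use:

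$$b_i=\sigma^{-2}a_i-\frac12\int_{t_{i-1}}^{t_i}v(X_t)\,dt.\tag{2}$$

Let $a$, $b$ and $H$ be the sums of the $a_i$, $b_i$ and $H_i$, and let $V=(I+H)^{-1}$. Diagonalising $H$ and completing the square shows that

$$\theta\mid\sigma,z\sim\mathrm N(Vb,V).$$

The same calculation shows that the $z$-marginal $\pi_Z$ has the following positive density with respect to $q$:

$$w(z)=c\int\sigma^{-Nd}e^{-S/\sigma^2}\det(I+H)^{-1/2}e^{b\cdot Vb/2}\rho(d\sigma).\tag{3}$$

Since $V\le I$, the prior is the law of the sum of a $\mathrm N(0,V)$ variable and an independent centred Gaussian variable. Jensen's inequality therefore gives

$$\mathrm E[\|\alpha_\theta\|_R\mid\sigma,z]\le C_R(1+|Vb|).\tag{4}$$

We shall often use the following formula, and its analogue for $(b_i,H_i)$:

$$b\cdot Vb=\sup_{h\ne0}\frac{(h\cdot b)^2}{|h|^2+h\cdot Hh}.\tag{5}$$

### 2.2. The Markov chain

Let $P$ be the kernel of Algorithm 1, and let $(\theta^{(n)},\sigma^{(n)},Z^{(n)})$ be the chain. For $y=(\theta,\sigma,z)$, put

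$$\delta_n(y)=\sup_E|P^n(y,E)-\pi(E)|.$$

The chain is *geometrically ergodic* if, for some $t<1$ and some finite function $K$, we have $\delta_n(y)\le K(y)t^n$ for $\pi$-almost every $y$. It is *uniformly ergodic* if $K$ can be taken to be bounded. Uniform ergodicity follows if, for some $n$, the measures $P^n(y,\cdot)$ have a common nonzero minorant [14].

The next state depends on the current one only through $(\sigma,z)$. For known $\sigma$, the sequence $Z^{(n)}$ is thus a Markov chain. Its kernel $P_Z$ is reversible with respect to $\pi_Z$, because step 2 is reversible for each $\theta$ (see [8, Section 2.4]).

### 2.3. A lower bound

The next lemma is a coordinatewise form of a union bound familiar from importance sampling [4]. Related lower bounds for the ordinary independence sampler appear in [5] and [15].

**Lemma 1.** *For every state $y$, every $n\ge1$ and every measurable set $E$ of paths,*

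$$\delta_n(y)\ge\pi_Z(E)-n^Nq(E).$$

*In particular, $\delta_n(y)\ge q(w\ge2n^N)$.*

*Proof.* Delete from $E$ the $q$-null set of paths that share a segment with the initial path. If $Z^{(n)}$ lies in what remains, then each of its segments is one of the $n$ proposals made for that segment. There are $n^N$ ways to choose one proposal per segment, and each fixed choice has law $q$. This proves the first claim. For the second, take $E=\{w\ge2n^N\}$. ∎

**Remark 2.** The proof uses neither the parameter updates nor the acceptance rule. Lower bounds on $\delta_n$ obtained from Lemma 1 therefore persist if $\theta$ and $\sigma$ are updated jointly, adaptively or by Metropolis steps with $z$ held fixed. They also persist under any scan order.

To construct sets $E$ we use two standard Gaussian estimates. If $\mu$ is a Gaussian measure and $g$ has Cameron–Martin norm $|g|_\mu$, then the Cameron–Martin formula and the Cauchy–Schwarz inequality give

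$$\mu(E+g)\ge\mu(E)^2\exp(-|g|_\mu^2).\tag{6}$$

Here $|g|_q^2=\int_0^T|\dot g|^2dt$ for Lipschitz $g$ vanishing at every $t_i$. The small ball estimates for the Brownian bridge (see [9]) are

$$e^{-C/\eta^2}\le q(\|z\|\le\eta)\le Ce^{-c/\eta^2},\qquad0<\eta\le1.\tag{7}$$

For $u\in\mathbb R^d$ and small $\tau>0$, let $x^{u,\tau}$ be the following path. On each interval $[t_{i-1},t_i]$ it moves linearly from $x_{i-1}$ to $u$ in time $\tau$, rests at $u$, and moves linearly to $x_i$ during the last $\tau$ units of time. Then $|x^{u,\tau}-\bar x|_q^2\le C(1+|u|^2)/\tau$.

## 3. Ergodicity properties of the sampler

We first prove that (C1) and (C2) are sufficient, and then that each is necessary.

### 3.1. Uniform ergodicity via the standardised score

Define

$$\Psi_i=b_i\cdot(I+H_i)^{-1}b_i,\qquad\Psi=\max_i\Psi_i,$$

and note that $\Psi_i$ depends only on $(\sigma,z_i)$. Let $\nu$ be $q$ conditioned on $\|z\|\le1$.

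**Lemma 2.** *Suppose that (C1) holds and that $\rho$ is concentrated on a compact subset of $(0,\infty)$. Then, from any state $(\theta,\sigma,z)$, the law of $(\sigma^{(1)},Z^{(1)})$ is at least*

$$e^{-C(1+\Psi(\sigma,z))}\,\rho\times\nu.$$

*Proof.* Choose $R$ so that $\|\bar x+\sigma'z'\|\le R$ whenever $\|z'\|\le1$ and $\sigma'$ lies in the compact set. Since $V\le(I+H_i)^{-1}$, we have $|V^{1/2}b_i|\le\sqrt\Psi$. Hence

$$|Vb|\le|V^{1/2}b|\le N\sqrt\Psi.\tag{8}$$

Let $\theta'$ be the draw in step 1. Then $\theta'\cdot b_i$ is normal, with mean at most $N\Psi$ in absolute value and variance at most $\Psi$. By (4) and Markov's inequality, with probability at least $\frac12$,

$$\max_i\theta'\cdot b_i\le C(1+\Psi)\quad\text{and}\quad\|\alpha_{\theta'}\|_R\le C\sqrt{1+\Psi}.$$

On this event the first bound gives $\log G_i(\theta',\sigma,z_i)\le C(1+\Psi)$. The second bound and (2) give

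$$|\log G_i(\theta',\sigma',z_i')|\le C(1+\Psi)\tag{9}$$

for all $\sigma'$ and $z'$ as above. So any proposal with $\|z'\|\le1$ is accepted in all $N$ segments with probability at least $e^{-C(1+\Psi)}$. By (1) and (9), the density with respect to $\rho$ used in step 3 is then also at least $e^{-C(1+\Psi)}$. Multiplying these bounds gives the result. ∎

**Proposition 1.** *If (C1) and (C2) hold and $\rho$ is concentrated on a compact subset of $(0,\infty)$, then $P$ is uniformly ergodic.*

*Proof.* By (2), (C2) and the Cauchy–Schwarz inequality,

$$|h\cdot b_i|\le C|h|+C\int_{t_{i-1}}^{t_i}|\alpha_h(X_t)|\,dt\le C(|h|^2+h\cdot H_ih)^{1/2}.$$

Thus $\Psi$ is bounded, by (5). Lemma 2 now gives a common minorant for the measures $P^2(y,\cdot)$. ∎

### 3.2. Drifts which are not gradients

If a drift has circulation, a path can acquire a very large weight by running many times round a loop.

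**Proposition 2.** *Suppose that (C1) fails, and let $\rho$ be arbitrary. Then $\inf_y\delta_n(y)\ge n^{-C}$ for all large $n$.*

*Proof.* Let $p=p_l$ be a field which is not a gradient. There is a Lipschitz curve $\Gamma$ of period 1 with $\Gamma_0=x_0$ and $\int_0^1p(\Gamma_s)\cdot\dot\Gamma_s\,ds>0$. Choose $\epsilon,\eta>0$ such that

$$\int_0^1p(\Gamma_s+e_s)\cdot\dot\Gamma_s\,ds\ge2\epsilon\quad\text{whenever }\|e\|\le3\eta.\tag{10}$$

Choose $\tau\in(0,t_1)$ with $|\bar x_t-x_0|\le\eta$ on $[0,\tau]$. Choose $\sigma_0>0$ and an interval $\mathcal I\subset[\sigma_0/2,2\sigma_0]$ with $\rho(\mathcal I)>0$, on which $|\sigma/\sigma_0-1|\,\|\Gamma-x_0\|\le\eta$. For an integer $k\ge1$, set

$$g_k(t)=\sigma_0^{-1}(\Gamma_{kt/\tau}-x_0)\mathbf 1_{\{t\le\tau\}},$$

so that $|g_k|_q^2\le Ck^2$.

Let $\xi\sim q$, $z=g_k+\xi$, $\sigma\in\mathcal I$, and $F=\{\|\xi\|\le\eta/(2\sigma_0)\}$. The law of $z$ is equivalent to $q$, so almost surely the $l$th coordinate of $\sigma^2b$ equals

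$$\sigma\int_0^Tp(X)\cdot dg_k+\int_0^Tp(X)\cdot d\bar x+\sigma\int_0^Tp(X)\cdot d\xi.\tag{11}$$

On $F$ the path $X$ stays in a ball that does not depend on $k$, and $|X_t-\Gamma_{kt/\tau}|\le3\eta$ for $t\le\tau$. By (10), the first term of (11) is then at least $\epsilon k$. The second term is bounded, and so is $\operatorname{tr}H$.

Call the third term $U$. On $F$ it is almost surely unchanged if $p$ is replaced by a bounded continuous field agreeing with $p$ on that ball. The process $\xi$ is a Brownian motion plus a process of integrable total variation. Hence $\mathrm E[|U|\mathbf 1_F]\le C$, uniformly in $k$ and $\sigma\in\mathcal I$.

By Fubini's theorem and Markov's inequality, for large $k$ there is a set $F_k\subset F$ with $q(F_k)\ge q(F)/2$ such that

$$\rho\{\sigma\in\mathcal I:|U|\le\epsilon k/2\}\ge\rho(\mathcal I)/2,\qquad\xi\in F_k.$$

For these pairs $(\sigma,\xi)$ we have $|b|\ge ck$. Also $b\cdot Vb\ge|b|^2/(1+\operatorname{tr}H)$ and $\det(I+H)\le e^{\operatorname{tr}H}$. Thus (3) gives $w\ge e^{ck^2}$ on $F_k+g_k$ for large $k$, while (6) gives $q(F_k+g_k)\ge e^{-Ck^2}$. Apply Lemma 1 with $k=\lceil C_1\sqrt{\log n}\rceil$ and $C_1$ large. ∎

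### 3.3. Drifts with uncontrolled divergence

A path resting at a point $u$ leads step 1 to choose a drift with a sharp well at $u$, and under that drift new paths are rejected. We make this precise and then use the holding probability argument of [17].

**Proposition 3.** *If $\sigma$ is known, (C1) holds and (C2) fails, then $P$ is not geometrically ergodic.*

*Proof.* Constants in this proof do not depend on $u$. Put $\lambda_i=\Delta_i/T$ and

$$E_u=\{z:\|\bar x+z-x^{u,\tau}\|\le\tau\}.$$

By (2) and the continuity of $v$ and $M$, we can choose $\tau=\tau(u)$ so small that, on $E_u$ and for every $i$,

$$|b_i-a_i+\tfrac12\Delta_iv(u)|\le\lambda_i,\qquad\|H_i-\Delta_iM(u)\|_{\rm tr}\le\tfrac12\lambda_i.$$

By (3), (6) and (7), $\pi_Z(E_u)>0$. Summing over $i$ gives $|b-a+\frac12Tv(u)|\le1$ and $\|H-TM(u)\|_{\rm tr}\le\frac12$. Consequently, on $E_u$,

$$|b_i-\lambda_ib|\le C,\qquad H_i\le\lambda_iV^{-1},\qquad\operatorname{tr}(VH_i)\le\operatorname{tr}(VH)\le d+1.\tag{12}$$

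The last inequality holds because $M(u)$ has rank at most $d$, so the eigenvalues of $H$ after the $d$ largest sum to at most $\frac12$.

Let $\kappa=(b\cdot Vb)^{1/2}$. By (5), for every $h\neq0$ and $z\in E_u$,

$$\kappa\ge\frac{T|\operatorname{div}\alpha_h(u)|}{2(2|h|^2+T|\alpha_h(u)|^2)^{1/2}}-|a|-1.$$

Since (C2) fails, $\inf_{E_u}\kappa$ can be made arbitrarily large by the choice of $u$.

Start from $z\in E_u$, and write the draw in step 1 as $\theta=Vb+\xi$ with $\xi\sim\mathrm N(0,V)$. Then

$$\log G_i(\theta,1,z_i)=\big[Vb\cdot b_i-\tfrac12Vb\cdot H_iVb\big]+U_i,$$

where

$$U_i=\xi\cdot b_i-\xi\cdot H_iVb-\frac12\int_{t_{i-1}}^{t_i}|\alpha_\xi(X_t)|^2dt.$$

By (12) and $|Vb|\le\kappa$, the bracket is at least $\frac12\lambda_i\kappa^2-C\kappa$. The integral in $U_i$ has mean $\operatorname{tr}(VH_i)$. So (12) and the Cauchy–Schwarz inequality give

$$\mathrm E|U_i|\le|V^{1/2}b_i|+\big[(Vb\cdot H_iVb)\operatorname{tr}(VH_i)\big]^{1/2}+\tfrac12\operatorname{tr}(VH_i)\le C(1+\kappa).$$

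Let $b_i'$ be the vector (2) for the proposal $z_i'$. Then $\log G_i(\theta,1,z_i')\le\theta\cdot b_i'$, and

$$\mathrm E\big[|\theta\cdot b_i'|\,\big|\,z_i'\big]\le(1+\kappa)|b_i'|.$$

The variable $|b_i'|$ is finite, and its law does not depend on $u$ or $z$. By Markov's inequality, the logarithm of the $i$th acceptance ratio is therefore at most $-\lambda_i\kappa^2/4$ with probability tending to 1 as $\kappa\to\infty$, uniformly in $u$ and $z\in E_u$.

Let $r(z)$ be the probability that all $N$ proposals are rejected. We have shown that for every $t<1$ there is a $u$ with $r>t$ on $E_u$. Since $\pi_Z$ has no atoms, $\delta_n(y)\ge r(z)^n$. No geometric rate $t$ can therefore hold for almost every $y$. ∎

### 3.4. The criterion

**Theorem 1.** *Suppose that $\sigma$ is known. For any $d$, any $m\le\infty$ and any data giving a proper posterior, the following are equivalent:*

(i) *$P$ is geometrically ergodic;*

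(ii) *$P$ is uniformly ergodic;*

(iii) *(C1) and (C2) hold.*

*Proof.* Propositions 2 and 3 show that (i) implies (iii). Proposition 1 shows that (iii) implies (ii), and (ii) implies (i) by definition. ∎

In the following examples $\sigma$ is known.

**Example 1.** We have $|\operatorname{div}\alpha_h(u)|\le|h||v(u)|$, and $|v(u)|^2$ is the prior variance of $\operatorname{div}\alpha_\theta(u)$. So (C2) holds if this variance is bounded. For $d=1$, where (C1) is automatic, this recovers [8, Theorems 10 and 11]. It also gives uniform ergodicity for the Ornstein–Uhlenbeck drift $\theta_1+\theta_2u$, and for every stationary or periodic centred Gaussian process prior with $C^1$ paths.

**Example 2.** The divergence need not be bounded. The drift $\theta_1+\theta_2e^u$ describes logistic growth on the logarithmic scale, and satisfies $|\alpha_\theta'|\le|\alpha_\theta|+|\theta_1|$. The gradient drift $\theta_1u+\theta_2|u|^2u$ on $\mathbb R^d$ has divergence $d\theta_1+(d+2)\theta_2|u|^2$, and $|\theta_2||u|^2\le|\alpha_\theta(u)|+|\theta_1|$ for $|u|\ge1$. Both samplers are uniformly ergodic.

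## 4. Extension to an unknown diffusion coefficient

Proposition 1 covers priors which keep $\sigma$ away from $0$ and $\infty$. In this section $\sigma^2$ has instead the usual inverse gamma prior,

$$\rho(d\sigma)\propto\sigma^{-2\beta_0-1}e^{-\beta/\sigma^2}d\sigma,\qquad\beta_0,\beta>0.\tag{13}$$

Each end of the range of $\sigma$ now creates a new obstruction. We begin with small $\sigma$.

**Theorem 2.** *Assume (13). Suppose that, for some $h\in\mathcal H$, the drift $\alpha_h$ is a gradient $\nabla A_h$, vanishes at some point, and satisfies $A_h(x_N)\ne A_h(x_0)$. Then $\inf_y\delta_n(y)\ge n^{-C}$ for all large $n$.*

*Proof.* By Proposition 2 we may assume (C1). Multiply $h$ by a constant so that $h\cdot a\ge S+\beta+3$. Let $u$ be a zero of $\alpha_h$, and take $x^*=x^{u,\tau}$ with $\tau$ so small that $\int_0^T|\alpha_h(x_t^*)|^2dt\le2$. Put $R=\|x^*\|+1$. By continuity, there exists $\epsilon\in(0,1)$ such that

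$$\theta\cdot a-\frac12\int_0^T|\alpha_\theta(X_t)|^2dt\ge S+\beta+1$$

whenever $\|\alpha_\theta-\alpha_h\|_R\le\epsilon$ and $\|X-x^*\|\le\epsilon$. These $\theta$ have positive prior probability. For such $\theta$ and $X$ the divergence term arising from (2) is bounded, so

$$e^{-(S+\beta)/\sigma^2}\prod_iG_i\ge ce^{1/\sigma^2}.$$

For small $s>0$, let $E_s=\{z:\|z-(x^*-\bar x)/s\|\le1\}$. If $z\in E_s$ and $s\le\sigma\le(1+c_1)s$, then

$$\|X-x^*\|\le c_1\|x^*-\bar x\|+\sigma\le\epsilon,$$

provided that the constant $c_1$ and $s$ are small enough. Integrating (1) over these $\theta$ and $\sigma$ gives $w\ge e^{c/s^2}$ on $E_s$. By (6), $q(E_s)\ge e^{-C/s^2}$. Apply Lemma 1 with $s^{-2}$ equal to a large multiple of $\log n$. ∎

**Corollary 1.** *Assume (13) and $d=1$. If the $p_l$ span a space of dimension at least two, and $\int_{x_0}^{x_N}p_l(u)\,du\ne0$ for some $l$, then $P$ is not geometrically ergodic.*

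*Proof.* Here $a\ne0$. If the hypothesis of Theorem 2 failed, then $\alpha_h(u)=0$ would imply $h\cdot a=0$, for every $u$. Each vector $(p_l(u))_l$ would then be a multiple of $a$, and the span would have dimension one. ∎

In particular, geometric ergodicity fails for the drift $\theta_1+\theta_2u$ whenever $x_N\ne x_0$. Large values of $\sigma$ can do still more harm. The next result applies to the double-well drift $\theta_1u+\theta_2u^3$.

**Theorem 3.** *Assume (13), $d=1$ and $m<\infty$. Suppose that the $p_l$ are polynomials whose largest degree $k$ is odd and at least 3. Then $\inf_y\delta_n(y)\ge(\log n)^{-C}$ for all large $n$.*

*Proof.* Restrict $\theta$ to a compact set of positive prior probability on which the coefficient of $u^k$ in $\alpha_\theta$ is negative. Let $s$ be large, let $\sigma\in[s,2s]$, and put

$$r=s^{2/(k+1)}\le s^{1/2},\qquad\tau=r^2/s^2.$$

All estimates below are uniform in such $\theta$ and $\sigma$. Write $\varphi_t$ for the $\mathrm N(0,t)$ density. We claim that, for each $i$,

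$$\varphi_{\sigma^2\Delta_i}(x_i-x_{i-1})\int G_i\,\mathbf 1\Big\{\sup_{[t_{i-1},t_i]}|X|\le s^{3/4}\Big\}\,dq_i\ge\frac cr.\tag{14}$$

Let $Y$ be the unconditioned diffusion started from $x_{i-1}$, and let $\mathcal L$ be its generator. Since $u\alpha_\theta(u)\le C-c|u|^{k+1}$ and $r^{k+1}=s^2$,

$$\mathcal Lu^2\le Cs^2-cr^{k-1}u^2,\qquad\mathcal Lu^6\le u^4(Cs^2-c|u|^{k+1})\le Cs^2r^4\le Cs^4.$$

Thus $Y$ does not explode. The first inequality gives $\mathrm EY_t^2\le Cr^2$ for all $t$. The second, with optional stopping, gives

$$\Pr\Big(\sup_{t\le\Delta_i}|Y_t|\ge s^{3/4}\Big)\le Cs^4s^{-9/2}.$$

So there is a constant $K$ such that, with probability at least $\frac12$, the process $Y$ stays in $[-s^{3/4},s^{3/4}]$ until time $\Delta_i-\tau$ and has $|Y_{\Delta_i-\tau}|\le Kr$.

Split the interval at time $t_i-\tau$. The Markov property of the Brownian bridge, and Girsanov's theorem on the first part, show that the left-hand side of (14) is at least

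$$\frac12\inf_{|u|\le Kr}\varphi_{\sigma^2\tau}(x_i-u)\,\mathrm E_u\big[\tilde G\,\mathbf 1\{\|\tilde X\|\le s^{3/4}\}\big].$$

Here $\tilde X$ is the Brownian bridge from $u$ to $x_i$ with duration $\tau$ and diffusion coefficient $\sigma$, and $\tilde G$ is its Girsanov factor.

Since $r^2\le\sigma^2\tau\le4r^2$, the normal density is at least $c/r$. For the same reason, $\|\tilde X\|\le(K+1)r\le s^{3/4}$ with probability at least $c$. On that event Itô's formula gives

$$|\log\tilde G|\le C\big(r^{k+1}s^{-2}+\tau r^{2k}s^{-2}+\tau r^{k-1}\big)\le C.$$

This proves (14).

Let $E=\{\|z\|\le2s^{-1/4}\}$. If $\|X\|\le s^{3/4}$ then $z\in E$. By (1) and (14),

$$\pi_Z(E)\ge c\,\rho([s,2s])\,r^{-N}\ge s^{-C}.$$

On the other hand, (7) gives $q(E)\le Ce^{-c\sqrt s}$. Apply Lemma 1 with $\sqrt s$ equal to a large multiple of $\log n$. ∎

## 5. Application to polynomial and linear drifts

Throughout this section $\sigma=1$ and $m<\infty$.

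### 5.1. Scalar polynomial drifts

Let $d=1$ and let the $p_l$ be polynomials, not all zero. Let $k>j$ be the two largest degrees of nonzero polynomials in their span. If the span has dimension one, let $k$ be its degree and set $j=0$. The rate turns out to depend on $j$ and not on $k$. For $j\ge2$, put

$$\zeta=\frac{j+1}{j-1}.$$

Fix a monic $f_k$ of degree $k$ in the span. Every $\alpha_h$ is a multiple of $f_k$ plus a remainder $e$ of degree at most $j$, whose coefficients are $O(|h|)$. For large $|u|$ we have $\alpha_h'-\alpha_hf_k'/f_k=e'-ef_k'/f_k$, and $f_k'/f_k=O(1/|u|)$. Hence

$$|\alpha_h'(u)|\le C|\alpha_h(u)|+C|h|(1+|u|)^{j-1},\qquad u\in\mathbb R.\tag{15}$$

**Lemma 3.** *If $j\ge2$ then $e^{c\Psi^\zeta}$ is integrable under both $q$ and $\pi_Z$, for some $c>0$.*

*Proof.* Suppose that $\Psi_i>L$, with $L$ large. Time integrals below are over $[t_{i-1},t_i]$, and $R$ is the maximum of $|X|$ on that interval. By (5) there exists $h$ with

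$$|h|^2+\int\alpha_h(X_t)^2dt=L,\qquad h\cdot b_i>L.$$

Since $|h\cdot a_i|\le C\sqrt L$, (2) gives $\int|\alpha_h'(X_t)|\,dt\ge L$. By (15), it follows that $L\le C\sqrt L(1+R)^{j-1}$. Thus

$$R\ge R_0:=cL^{1/(2j-2)}\quad\text{and}\quad\max_{[-R,R]}|\alpha_h'|\ge L/\Delta_i.$$

As $L$ is large, the path crosses an interval $\mathcal I$ equal to $[R/2,R]$ or $[-R,-R/2]$. All norms on the polynomials of degree at most $k$ are equivalent. Applying this to $u\mapsto\alpha_h(Ru)$ gives

$$\max_{\mathcal I}|\alpha_h|\ge cR\max_{[-R,R]}|\alpha_h'|\ge cRL.$$

The first inequality also shows that $|\alpha_h|$ is at least half of its maximum over $\mathcal I$ on a subinterval of length $cR$. The path crosses this subinterval. Since $\int\alpha_h(X_t)^2dt\le L$, it does so in time at most $C/(R^2L)$.

We conclude that $X$ moves a distance at least $cR_0$ within some time interval of length at most $\tau=C/(R_0^2L)$. Cover $[t_{i-1},t_i]$ by $O(1/\tau)$ overlapping intervals of length $2\tau$, and apply the Gaussian maximal inequality on each. This gives

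$$q_i(\Psi_i>L)\le C\tau^{-1}e^{-cR_0^2/\tau}\le Ce^{-cL^\zeta},$$

because $R_0^4L$ is a constant multiple of $L^\zeta$. The claim for $q$ follows. By (3) and (8), $w\le Ce^{N^2\Psi/2}$. Since $\zeta>1$, the claim for $\pi_Z$ follows too. ∎

**Theorem 4.** *Let $\sigma$ be known, and consider a scalar polynomial model as above.*

(i) *If $j\le1$ then $P$ is uniformly ergodic.*

(ii) *If $j\ge2$ then there are constants $c$ and $C$ such that, for every $y$ and all $n\ge n_0(y)$,*

$$\exp\{-C(\log n)^\zeta\}\le\delta_n(y)\le\exp\{-c(\log n)^\zeta\}.$$

*In both cases the stationary chain satisfies the $\sqrt n$ central limit theorem for every $f$ with $\pi(|f|^{2+\epsilon})<\infty$ for some $\epsilon>0$.*

*Proof.* Part (i) follows from (15) and Theorem 1.

For the upper bound in (ii), run two copies of the chain $P_Z$, started from $z$ and from $\pi_Z$. Couple them by the usual splitting construction [14] whenever both lie in $\{\Psi\le L\}$. By Lemma 2, each attempt succeeds with probability $e^{-C(1+L)}$. A copy can leave this set only if one of its proposals has $\Psi_i>L$. The full state at time $n+1$ is generated from $Z^{(n)}$, so

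$$\delta_{n+1}(y)\le\mathbf 1_{\{\Psi(z)>L\}}+\pi_Z(\Psi>L)+2nNq(\Psi>L)+\exp\{-ne^{-C(1+L)}\}.\tag{16}$$

Take $L=c_1\log n$, with $c_1$ so small that the last term is eventually below $e^{-\sqrt n}$. Lemma 3 and $\zeta>1$ now give the upper bound.

For the lower bound, let $f_j$ be a monic polynomial of degree $j$ in the span. For large $R$, choose $h$ with $|h|\le C$ and

$$\alpha_h=f_j-\frac{f_j(R)}{f_k(R)}f_k.$$

Then $\alpha_h(R)=0$ and $\alpha_h'(R)\sim-(k-j)R^{j-1}$. On $[-2R,2R]$, the functions $\alpha_h$, $\alpha_h'$ and $\alpha_h''$ are $O(R^j)$, $O(R^{j-1})$ and $O(R^{j-2})$ respectively.

Let $\tau=R^{-2j}$, $\eta=R^{1-j}$, and $E=\{z:\|\bar x+z-x^{R,\tau}\|\le\eta\}$. On $E$,

$$h\cdot Hh\le C\tau R^{2j}+C(R^{j-1}\eta)^2\le C,\qquad h\cdot b\ge cR^{j-1},\qquad\det(I+H)\le R^C.$$

So (3) and (5) give $w\ge\exp(cR^{2j-2})$ on $E$. By (6) and (7),

$$q(E)\ge\exp(-C\eta^{-2}-CR^2/\tau)\ge\exp(-CR^{2j+2}).$$

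Apply Lemma 1 with $R^{2j-2}$ equal to a large multiple of $\log n$.

Finally, $\int\delta_n\,d\pi$ decays faster than every power of $n$. This is immediate in case (i), and follows by integrating (16) in case (ii). This integral bounds the strong mixing coefficients of the stationary chain. Ibragimov's theorem (see [7]) gives the central limit theorem whenever $\pi(|f|^{2+\epsilon})<\infty$ and these coefficients, raised to the power $\epsilon/(2+\epsilon)$, are summable. ∎

**Example 3.** The general quadratic drift and the tilted double-well drift $\theta_1+\theta_2u+\theta_3u^3$ give uniformly ergodic samplers. Adding a term $\theta_4u^2$ to the latter destroys geometric ergodicity, and gives $\zeta=3$. The general polynomial of degree $k\ge3$ has $\zeta=k/(k-2)$.

The loss is caused by the Metropolis–Hastings step. The next result shows that a separation like the one constructed in [8, Proposition 3] occurs in these ordinary statistical models.

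**Proposition 4.** *If $j\ge2$ then $\sup_z\prod_iG_i(\theta,1,z_i)<\infty$ for every $\theta$. Moreover, the Gibbs sampler which draws $z$ exactly from $\pi(dz\mid\theta)$ is geometrically ergodic.*

*Proof.* The first claim holds by (2), since $\alpha^2+\alpha'$ is bounded below for every polynomial $\alpha$.

For the second, (5) gives $\log G_i\le\frac12(\Psi+|\theta|^2)$. Also $\log G_i\ge-C(1+|\theta|^2)$ when $\|z\|\le1$. Together with Lemma 3, these bounds give

$$\pi(dz\mid\theta)\ge e^{-C(1+|\theta|^2)}\nu(dz),\qquad\mathrm E[e^{c\Psi^\zeta}\mid\theta]\le e^{C(1+|\theta|^2)}.$$

The first inequality provides a one-step minorisation of the $\theta$-chain on every ball. By (8), the second inequality and Jensen's inequality, the next value $\theta'$ satisfies

$$\mathrm E[|\theta'|^2\mid\theta]\le m+N^2\mathrm E[\Psi\mid\theta]\le C(1+|\theta|^2)^{1/\zeta}\le\tfrac12|\theta|^2+C.$$

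These drift and minorisation conditions imply geometric ergodicity of the $\theta$-chain [14], and hence of the Gibbs sampler. ∎

### 5.2. The multivariate Ornstein–Uhlenbeck process

Let the drift be $u\mapsto\Theta u$. If the prior is concentrated on symmetric matrices, the sampler is uniformly ergodic by Theorem 1. Without that restriction it behaves far worse than Proposition 2 suggests, and the damage reaches the parameter estimates themselves.

**Theorem 5.** *Let $d\ge2$, let $\sigma$ be known, and let $\Theta$ have a nondegenerate centred Gaussian prior on $\mathbb R^{d\times d}$. For any data, $\Theta$ has all posterior moments. However, for all large $n$,*

$$\inf_y\delta_n(y)\ge e^{-C\sqrt{\log n}},$$

*and the stationary chain satisfies*

$$\operatorname{var}\bigg(\frac1n\sum_{k=1}^n\Theta_{21}^{(k)}\bigg)\ge e^{-C\sqrt{\log n}}.$$

*Proof.* The transition law over time $t$ is normal with mean $e^{t\Theta}u$ and covariance

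$$Q_t=\int_0^te^{s\Theta}e^{s\Theta^\top}ds\ge\bigg(\int_0^te^{-2s\|\Theta\|}ds\bigg)I.$$

The likelihood is therefore at most $C(1+\|\Theta\|)^{Nd/2}$. This proves that the posterior is proper and has all moments.

We next construct a set of rapidly rotating paths. Let $e_1,\dots,e_d$ be the standard basis, and define $J$ by $Je_1=e_2$, $Je_2=-e_1$ and $Je_l=0$ for $l>2$. Fix a Lipschitz function $\chi:[0,T]\to[0,1]$ which vanishes at every $t_i$ and equals 1 on the middle third of each interval. For large $\omega$, put

$$\psi_t=e^{\omega tJ}e_1,\qquad g_t=\omega\chi_t\psi_t,\qquad\mathcal O=\{\Theta:\|\Theta-\omega J\|\le1\}.$$

Constants below do not depend on $\omega$.

Since $J$ is antisymmetric, every $\Theta\in\mathcal O$ satisfies $\|e^{s\Theta}\|\le e^{|s|}$ for all real $s$. Hence $ctI\le Q_t\le CtI$ for $t\le T$, and the likelihood is bounded below on $\mathcal O$. It follows that $\pi(\mathcal O)\ge e^{-C\omega^2}$.

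Given $\Theta$, the posterior law $\mu$ of $X$ is that of a concatenation of independent Ornstein–Uhlenbeck bridges. The $i$th bridge can be written as

$$Y_t+Q_te^{(\Delta_i-t)\Theta^\top}Q_{\Delta_i}^{-1}(x_i-Y_{\Delta_i}),\qquad0\le t\le\Delta_i,$$

where $Y$ is the unconditioned process started from $x_{i-1}$. For $\Theta\in\mathcal O$, the process $e^{-\omega tJ}Y_t$ has the same norm as $Y_t$. It solves a linear equation driven by a standard Brownian motion, with coefficient matrix of norm at most 1. By Gronwall's inequality, there is thus a constant $K$ with $\mu(\|X\|\le K)\ge\frac12$. Moreover,

$$|g|_\mu^2=\int_0^T|\dot g_t-\Theta g_t|^2dt=\int_0^T|\omega\dot\chi_t\psi_t-(\Theta-\omega J)g_t|^2dt\le C\omega^2.$$

Let $D=\{z:\|\bar x+z-g\|\le K\}$, which is a product $D_1\times\dots\times D_N$ of sets of segments. By (6),

$$\pi(\Theta\in\mathcal O,\ z\in D)\ge e^{-C\omega^2}.\tag{17}$$

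On $D_i$ we have $\int_{t_{i-1}}^{t_i}\psi_t\cdot z_t\,dt\ge c\omega$. Integration by parts shows that this integral equals $\omega^{-1}\int_{t_{i-1}}^{t_i} J\psi_t\cdot dz_t$. Under $q_i$ it is therefore centred normal with variance at most $\Delta_i/\omega^2$. Hence

$$q_i(D_i)\le e^{-c\omega^4}.\tag{18}$$

Take $\omega^4=C_1\log n$ with $C_1$ large. Then (17), (18) and Lemma 1 give the bound on $\delta_n$.

For the variance, let $f(z)=\mathrm E[\Theta_{21}\mid z]-\mathrm E_\pi\Theta_{21}$. If $h\in\mathcal H$ corresponds to the matrix $\Lambda$, then for $z\in D$ and large $\omega$,

$$c\omega^2\Lambda_{21}^2\le\int_0^T|\Lambda g_t|^2dt\le2h\cdot Hh+2TK^2\|\Lambda\|^2\le C(|h|^2+h\cdot Hh).$$

The first inequality holds because the second coordinate of $\Lambda\psi_t$ is $\Lambda_{21}\cos\omega t+\Lambda_{22}\sin\omega t$. Now apply (5), with $b$ replaced by the vector representing $h\mapsto\Lambda_{21}$. It shows that the normal law of $\Theta_{21}$ given $z\in D$ has variance at most $C/\omega^2$. Since $\Theta_{21}\ge\omega-1$ on $\mathcal O$,

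$$\pi(\Theta\in\mathcal O,\ z\in D,\ f(z)<1)\le e^{-c\omega^4}.$$

Comparison with (17) gives $\int_D|f|\,d\pi_Z\ge e^{-C\omega^2}$.

Consider the first time at which the stationary chain $Z^{(k)}$ moves. By reversibility and (18),

$$\Pr(Z^{(0)}\in D,\ Z^{(n)}\ne Z^{(0)})\le n\Pr(Z^{(1)}\in D,\ Z^{(1)}\ne Z^{(0)})\le nNe^{-c\omega^4}.$$

The last inequality holds because a move that ends in $D$ requires some proposal $z_i'$ to lie in $D_i$. Write $\|\cdot\|_2$ for the norm of $L^2(\pi_Z)$. The Cauchy–Schwarz inequality now gives, for $C_1$ large enough,

$$\|P_Z^nf\|_2\ge\int_D|P_Z^nf|\,d\pi_Z\ge\int_D|f|\,d\pi_Z-2\|f\|_2\big(nNe^{-c\omega^4}\big)^{1/2}\ge e^{-C\sqrt{\log n}}.\tag{19}$$

An independence sampler is a positive semidefinite operator, because the kernel $(s,t)\mapsto s\wedge t$ on $[0,\infty)$ is positive semidefinite (cf. [10]). Given $\theta$, step 2 is a tensor product of such operators. Averaging the quadratic form over $\theta$ shows that $P_Z$ is positive semidefinite.

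For $k\ge1$, the stationary covariance of $\Theta_{21}^{(0)}$ and $\Theta_{21}^{(k)}$ equals $\int fP_Z^{k-1}f\,d\pi_Z$. It is therefore nonincreasing in $k$. So every covariance at lag at most $n$, including lag 0, is at least the covariance at lag $2n+1$, which is $\|P_Z^nf\|_2^2$. The variance bound follows from (19). ∎
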